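# Collaborative causal inference with arbitrarily allocated data and no propensity score model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicenter studies often have to estimate a treatment effect without moving patient records. Hu, Shi and Song (2022) showed that one round of relayed summary statistics reproduces the centralized estimator up to $o_p(N^{-1/2})$, provided that the sites are identically distributed and a parametric propensity score model is correct. We remove both conditions and determine the price in communication. Subjects may be allocated to sites in any way, even according to their outcomes. The propensity score and outcome regressions of $d$ covariates need only have Hölder exponents $\alpha,\beta>0$ with $s=\alpha+\beta>d/2$. We prove that a one-round relay with $B$-bit messages can be uniformly equivalent to the semiparametric efficient oracle if and only if $B/(N^\kappa\log N)\to\infty$, where
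$$\kappa=\max\Big\{\frac{d}{2s+d},\ \frac{d-2\min(\alpha,\beta)}{2s},\ \frac{d-s}{s}\Big\}.$$
We also find the minimax risk up to constant factors for every polynomial budget, and show that further rounds save at most a factor $\log N$.

## 1 Introduction

A causal analysis that spans several hospitals must adjust for confounding across the whole study population, although each hospital may release only summaries of its own patients. It is therefore important to know which summaries are as good as the pooled records, and how long they have to be.

Hu, Shi and Song (2022) proposed the collaborative operation of linked analysis (COLA), based on the renewable estimator of Luo and Song (2020). Their main theorem states that after one pass through the sites, the estimator satisfies $\|\hat\theta-\hat\theta^{ora}\|^2=o_p(N^{-1})$. Here the oracle is the pooled inverse probability weighted estimator. The theorem has two restrictions. First, it needs a correct finite-dimensional propensity score model. Second, every site must be a random sample from one population. This excludes referral centers and external control arms, as well as their own first simulation scenario, where site membership depends on the outcome.

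Other methods relax these restrictions in part. Xiong et al. (2021) and Han et al. (2021) allow heterogeneous sites, using parametric working models or nuisance estimates fitted within each site. Guo, Karimireddy and Jordan (2024) allow sites with disjoint covariate ranges, under convergence-rate conditions on nuisance estimates. One-round methods for parametric models transmit Taylor expansions (Montagnani et al., 2026; Zhang, 2026) or counts of all distinct data patterns (Vazquez et al., 2026). With pooled data, efficient estimation is possible whenever $\alpha+\beta>d/2$ (Liu et al., 2017), and root-$N$ estimation is impossible when $\alpha+\beta<d/2$ (Robins et al., 2009). Memory and communication limits have been studied for testing discrete distributions (Diakonikolas et al., 2019). We know of no earlier determination of the communication needed for efficient causal inference from arbitrarily allocated data.

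This paper gives a one-round estimator that is oracle equivalent over the whole range $\alpha+\beta>d/2$. Its value does not depend on the number, sizes, order or composition of the sites. We prove that its message length is optimal up to a constant, including the logarithmic factor.

Several ingredients are borrowed. The estimator uses the projection decomposition and the series expansion of inverse Gram matrices from higher-order influence function theory (Robins et al., 2008; Liu et al., 2017). It also uses separate folds for the two nuisance functions (Newey and Robins, 2018) and multilevel Monte Carlo sampling (Heinrich, 2001; Giles, 2008). The lower bounds combine the local perturbations of Robins et al. (2009) with correlation testing under communication constraints (Ahlswede and Csiszár, 1986; Hadar et al., 2019). Stacking geometrically weighted instances to gain a logarithm is a device from streaming algorithms (Kane, Nelson and Woodruff, 2010). We add a Gaussian mask that makes this device work when the signal lies below the sampling noise.

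Section 2 sets out the model, and Section 3 describes the algorithm. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Basic setup

Let $O_i=(Y_i,A_i,X_i)$, $i=1,\dots,N$, be independent draws from a law $P$, with outcome $Y$, binary treatment $A$ and covariates $X$. Write $e(x)=\mathrm{pr}(A=1\mid X=x)$ and $m_a(x)=E(Y\mid A=a,X=x)$. The targets are the mean potential outcomes $\mu_a=E\{Y(a)\}$, the vector $\mu=(\mu_0,\mu_1)^T$, and contrasts such as $\Delta=\mu_1-\mu_0$.

**Assumption 1 (Causal effect identification).** $Y=Y(A)$, and $\{Y(0),Y(1)\}$ is independent of $A$ given $X$.

**Assumption 2 (Smoothness and overlap).** For known constants $c_0\in(0,1/4]$, $C_0\ge1$ and $\alpha,\beta>0$ with $\alpha+\beta>d/2$:

(a) $Y\in[0,1]$, and $X$ has a density $f$ on $[0,1]^d$ with $c_0\le f\le1/c_0$;

(b) $c_0\le e\le1-c_0$;

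(c) $e$ has $\alpha$-Hölder norm at most $C_0$, and $m_0,m_1$ have $\beta$-Hölder norm at most $C_0$.

The $\alpha$-Hölder norm is the largest of the sup norms of the derivatives up to order $r=\lceil\alpha\rceil-1$ and the $(\alpha-r)$-Hölder constants of those of order $r$. No smoothness of $f$ is assumed. Let $\mathcal P$ be this class of laws, and put $s=\alpha+\beta$, $s_-=\min(\alpha,\beta)$ and $s_+=\max(\alpha,\beta)$.

An *allocation* is an ordered partition of the subjects into sites $1,\dots,K$. It may be random, and it may depend on $P$ and on the entire sample. The only restriction is that the random numbers used by the analysis are independent of the sample and its allocation.

In a *one-round $B$-bit relay*, site $j$ computes a message of $B$ bits from its own data, the message of site $j-1$, and shared random numbers. Site $K$ reports an estimate from its own data and the message it receives. The total $N$ is known.

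### 2.1 Augmented inverse propensity weighting estimator

Let $w_1=1/e$, $w_0=1/(1-e)$ and
$$\psi_a(O;w,m)=m(X)+1(A=a)\,w(X)\{Y-m(X)\}.$$
Our oracle has the pooled data and knows both nuisance functions:
$$\hat\mu_a^{ora}=N^{-1}\sum_{i=1}^N\psi_a(O_i;w_a,m_a).$$
The covariance matrix $\Sigma$ of the two summands is the semiparametric efficiency bound, whether or not the propensity score is known (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998). This oracle is therefore asymptotically at least as precise as the one used for COLA.

### 2.2 Multilevel form of the causal effect

Fix an arm $a$, drop its subscript, and put $Z=1(A=a)$. For the inner product $\langle u,v\rangle=E\{Zu(X)v(X)\}$,
$$\langle w,v\rangle=E\{v(X)\},\qquad \langle m,v\rangle=E\{ZYv(X)\},\qquad \mu=\langle w,m\rangle .$$
At level $\ell$, divide $[0,1]^d$ into $k_\ell=2^{\ell d}$ cubic cells of side $h_\ell=2^{-\ell}$. Let $\Pi_\ell$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil s_+\rceil$ on each cell. These spaces are nested, so for $\ell_0\le L$,
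$$\mu=\langle\Pi_{\ell_0}w,\Pi_{\ell_0}m\rangle+\sum_{\ell=\ell_0}^{L-1}D_\ell+\langle w-\Pi_Lw,m-\Pi_Lm\rangle. \tag{1}$$
Here $D_\ell=\sum_Q\mathrm{pr}(X\in Q)\,t_Q$, summed over the cells of level $\ell$, and
$$t_Q=E\{Z\,(\Pi_{\ell+1}w-\Pi_\ell w)(X)\,(\Pi_{\ell+1}m-\Pi_\ell m)(X)\mid X\in Q\}.$$
Each $t_Q$ is small and depends only on the law of the data in $Q$. We can thus estimate $D_\ell$ from a random sample of cells.

## 3 Implementation

For $R\ge1$ define
$$\rho_N(R)=\max\Big\{R^{-1/2-s/d},\ (RN)^{-s/(2s_++d)},\ (R^{1/2}N)^{-s/(s+d)}\Big\}. \tag{2}$$
Fix $\nu$ with $1/(2s)<\nu<1/d$ and an integer $p\ge2/(1-\nu d)$. Given an integer budget $R$, let $L$ be the largest integer with $h_L\ge\max\{\rho_N(R)^{1/s},N^{-\nu}\}$. Put $\ell_0=\min\{L,\lfloor d^{-1}\log_2R\rfloor\}$. For $\ell_0\le\ell<L$, put
$$r_\ell=\min(\ell-\ell_0+1,\,L-\ell),\qquad q_\ell=\lceil R/r_\ell^2\rceil .$$

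For a cell $Q$, let $\phi_Q$ be the vector of monomials of degree at most $\lceil s_+\rceil$, in coordinates that map $Q$ to the unit cube. Let $\phi_Q^+$ stack the corresponding vectors for its $2^d$ children, each set to zero outside its child.

### 3.1 A one-round algorithm

*Step 1.* Site 1 lists all cells of level $\ell_0$. For each $\ell_0\le\ell<L$, it also samples $q_\ell$ cells of level $\ell$ uniformly with replacement and adds them to the list. The list travels with the message.

*Step 2.* Each site gives each of its subjects an independent uniform label, consisting of a fold in $\{1,2,3\}$ and a group in $\{0,\dots,p\}$.

*Step 3.* For every listed cell, label and arm, the site adds its subjects to running totals of $1$, $Y^2$, $\phi$, $Y\phi$ and $\phi\phi^T$, for $\phi=\phi_Q(X)$ and $\phi=\phi_Q^+(X)$. Each subject's contribution is rounded to a multiple of $N^{-2}$.

The final message consists of sums over subjects, so it does not depend on the allocation. No site has to fit a model to its own data.

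### 3.2 Estimation at the last site

Fix a cell $Q$, a basis $\phi\in\{\phi_Q,\phi_Q^+\}$ and a response $U\in\{1,ZY\}$. Put $\Gamma=E(Z\phi\phi^T\mid X\in Q)$ and $\theta=\Gamma^{-1}E(U\phi\mid X\in Q)$. On $Q$, the function $\phi^T\theta$ is the projection of $w$ when $U=1$, and of $m$ when $U=ZY$. By Assumption 2, the eigenvalues of $\Gamma$ exceed a known constant $\lambda_*>0$.

Within one fold, let $\hat\Gamma_g$ and $\hat\zeta_g$ be the averages of $Z\phi\phi^T$ and $U\phi$ over the subjects of group $g$ in $Q$. Raise to $\lambda_*$ any eigenvalue of $\hat\Gamma_0$ that is below it, and let $H$ be the inverse of the result. The *fit* from this fold is $\phi^T\hat\theta_p$, where
$$\hat\theta_0=0,\qquad \hat\theta_g=\hat\theta_{g-1}+H(\hat\zeta_g-\hat\Gamma_g\hat\theta_{g-1}),\quad g=1,\dots,p. \tag{3}$$

Let $\hat w^{[j]}$ and $\hat m^{[j]}$ be the fits of $\Pi_{\ell_0}w$ and $\Pi_{\ell_0}m$ from fold $j$, with folds counted modulo 3. For a cell $Q$ of level $\ell$, let $\hat u$ be the fit of $\Pi_{\ell+1}w$ minus the fit of $\Pi_\ell w$, both from fold 1. Define $\hat v$ likewise for $m$ from fold 2. Let $T_Q$ be the average of $Z\hat u(X)\hat v(X)$ over the subjects of fold 3 in $Q$.

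With $j_i$ the fold of subject $i$ and $N_Q$ the number of subjects in $Q$, the estimator for arm $a$ is
$$\hat\mu_a=\frac1N\sum_{i=1}^N\psi_a\big(O_i;\hat w^{[j_i+1]},\hat m^{[j_i+2]}\big)+\sum_{\ell=\ell_0}^{L-1}\hat D_\ell,\qquad \hat D_\ell=\frac{k_\ell}{q_\ell}\sum_{Q\text{ sampled}}\frac{N_Q}{N}T_Q. \tag{4}$$
Every term is a function of the transmitted totals. We truncate $\hat\mu_a$ to $[-2/c_0,2/c_0]$, and set it to $1/2$ if a required group is empty.

The variance estimate $\hat\Sigma$ is the sample covariance of $\{\psi_a(O_i;\bar w_a,\bar m_a)\}_{a=0,1}$. Here $1/\bar w_a$ is the proportion of arm $a$ in each cell of level $\ell_0$, and $\bar m_a$ is that arm's mean outcome in the cell. It too is a function of the totals.

## 4 Large-sample Properties

Throughout, $\sup$ ranges over $P\in\mathcal P$ and all allocations, and $N$ is sufficiently large. The positive constants $c,C$ depend only on the constants in Assumption 2, on $\nu$ and $p$, and on $\varepsilon$ where it appears.

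**Theorem 1.** *Under Assumptions 1 and 2, for every integer $R\ge1$ the algorithm uses at most $CR\log N$ bits per message, and*
$$\sup E\|\hat\mu-\hat\mu^{ora}\|^2\le C\big\{\rho_N(R)^2+N^{-1}\min(R,N)^{-c}\big\}.$$
*In particular, $\hat\mu$ is consistent whenever $R\to\infty$.*

Setting each term of (2) equal to $N^{-1/2}$ gives the three exponents in
$$\kappa=\max\Big\{\frac d{2s+d},\ \frac{d-2s_-}{2s},\ \frac{d-s}s\Big\}.$$
Hence $N^{1/2}\rho_N(R)\to0$ if and only if $R/N^\kappa\to\infty$.

**Theorem 2.** *If $R/N^\kappa\to\infty$, then $\sup E\|\hat\mu-\hat\mu^{ora}\|^2=o(N^{-1})$. For every $P\in\mathcal P$ and every sequence of allocations, $\sqrt N(\hat\mu-\mu)\to N(0,\Sigma)$ in distribution and $\hat\Sigma\to\Sigma$ in probability.*

By the delta method, one round then yields efficient Wald intervals for the mean difference. When $0<\mu_0,\mu_1<1$, it does so for the log risk ratio and the log odds ratio as well, provided the limiting variance is positive.

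The next result shows that no one-round method does better.

**Theorem 3.** *Fix $\varepsilon>0$. Let $B\ge N^\varepsilon$, and suppose that $\rho=\rho_N(B/\log N)$ is at least $N^{-1/2}/\log N$. Every estimator $\hat\Delta$ from a one-round $B$-bit relay satisfies*
$$\sup\mathrm{pr}(|\hat\Delta-\Delta|\ge c\rho)\ge1/5,\qquad \sup\mathrm{pr}(|\hat\Delta-\hat\Delta^{ora}|\ge c\rho)\ge1/5 .$$
*Both statements hold already for $K=2$.*

**Corollary 1.** *(a) For $B\ge N^\varepsilon$, with the infimum taken over one-round $B$-bit relays,*
$$\inf\sup\{E(\hat\Delta-\Delta)^2\}^{1/2}\asymp N^{-1/2}+\rho_N(B/\log N).$$
*(b) One-round $B_N$-bit relays with $\|\hat\mu-\hat\mu^{ora}\|^2=o_p(N^{-1})$, uniformly over laws and allocations, exist if and only if $B_N/(N^\kappa\log N)\to\infty$.*

COLA also has two- and three-round versions. In the present setting, extra rounds cannot change the exponent.

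**Theorem 4.** *Let one site hold the treated subjects and another the controls. Suppose they exchange at most $B\ge N^\varepsilon$ bits in total, over any number of rounds, and that $\rho_N(B)\ge N^{-1/2}/\log N$. Then every resulting estimator satisfies*
$$\sup_{P\in\mathcal P}\mathrm{pr}\{|\hat\Delta-\Delta|\ge c\rho_N(B)\}\ge1/5 .$$

Uniform root-$N$ estimation thus requires $B\ge c'N^\kappa$ for some $c'>0$, with any number of rounds.

A series estimator needs about $N^{d/(2s)}$ basis functions to bring its bias down to $N^{-1/2}$. The exponent $\kappa$ is always smaller, and each of its three terms can be the largest:

| $(\alpha,\beta)$ | $d/(2s)$ | $\kappa$ | Largest term |
|---|---|---|---|
| $(d/2,\ d/2)$ | $1/2$ | $1/3$ | first |
| $(d/10,\ 9d/10)$ | $1/2$ | $2/5$ | second |
| $(d/3,\ d/3)$ | $3/4$ | $1/2$ | third |

## 5 Discussion

One round suffices for oracle equivalence without a propensity score model and without any similarity between sites. Unlike those of COLA, the messages grow with $N$. Corollary 1 shows that this is unavoidable at every finite smoothness, since $\kappa>0$.

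Our hypotheses do not contain those of Hu, Shi and Song. We require bounded outcomes, a covariate density bounded above and below, and some smoothness of the outcome regressions. The algorithm also uses $\alpha$ and $\beta$. The allocation behind Theorem 3 depends on covariates, treatment and outcome, whereas Theorem 4 shows that allocation by treatment alone already forces the exponent $\kappa$.

We have not determined whether extra rounds actually remove the factor $\log N$. We make no claim about finite-sample performance or formal privacy.

## Supplementary material

### S1 Proofs of Theorems 1 and 2

*Message length.* Since $h_L\ge R^{-1/d-1/(2s)}$, we have $L\le C\log(2R)$. The list therefore has at most $k_{\ell_0}+\sum_\ell q_\ell\le CR$ cells. Each carries an address and a bounded number of totals, all of $O(\log N)$ bits.

*Approximation.* The projection $\Pi_\ell$ acts cell by cell and fixes polynomials. It is bounded in sup norm because $\Gamma\succeq\lambda_*I$. The $\alpha$-Hölder norm of $w$ is bounded, so Taylor's theorem gives
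$$\|w-\Pi_\ell w\|_\infty\le Ch_\ell^\alpha,\qquad \|m-\Pi_\ell m\|_\infty\le Ch_\ell^\beta. \tag{5}$$

*Conditioning.* Put $n_\ell=N/k_\ell$, which is at least $N^{1-\nu d}$ for $\ell\le L$. Let $\mathcal E_\ell$ be the event that every combination of a level-$\ell$ cell and a label has a count within a factor 2 of its mean. These means are of order $n_\ell$. By Chernoff's bound, all $\mathcal E_\ell$ with $\ell\le L$ hold except with probability $O(e^{-N^c})$.

Both estimators are bounded, so the exceptional event is negligible. Truncation can only bring $\hat\mu_a$ closer to the oracle. When the $\mathcal E_\ell$ hold, (4) is Lipschitz in the group averages, in the maximum norm, with constant $O(\log N)$. Rounding is therefore negligible too.

To analyze level $\ell$, work on $\mathcal E_\ell$. Let $E'$ denote expectation given all labels and level-$\ell$ cell memberships. Under $E'$ the subjects are independent, and those in $Q$ have law $P(\cdot\mid X\in Q)$. We omit the subscript $\ell$.

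*The fits.* The error $\delta_g=\hat\theta_g-\theta$ in (3) satisfies
$$\delta_g=(I-H\hat\Gamma_g)\delta_{g-1}+H(\hat\zeta_g-\hat\Gamma_g\theta).$$
All these quantities are bounded, because $\|H\|\le1/\lambda_*$ and $p$ is fixed. Raising eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma$. Hence $\|I-H\Gamma\|\le C\|\hat\Gamma_0-\Gamma\|$.

The groups are independent, so $E'(\delta_p\mid H)=-(I-H\Gamma)^p\theta$. The last step of the recursion also gives
$$\|\delta_p\|\le C\big(\|\hat\Gamma_0-\Gamma\|+\|\hat\Gamma_p-\Gamma\|+\|\hat\zeta_p-\hat\Gamma_p\theta\|\big).$$
Moment bounds for averages of bounded centered variables now yield
$$\|E'\delta_p\|\le Cn^{-p/2}\le C/N,\qquad E'\|\delta_p\|^2\le C/n. \tag{6}$$

*The first term of (4).* Take $\ell=\ell_0$, a fold $j$ and a cell $Q$. Let $\bar\Gamma,\bar\zeta_w,\bar\zeta_m$ be the averages of $Z\phi_Q\phi_Q^T$, $\phi_Q$ and $ZY\phi_Q$ over this fold and cell. Let $\theta_w,\theta_m$ be the coefficients of the two projections, and $\delta_w,\delta_m$ the errors of the fits used for this fold. Replacing the projections by the fits changes the average of $\psi_a$ by
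$$\delta_m^T(\bar\zeta_w-\bar\Gamma\theta_w)+\delta_w^T(\bar\zeta_m-\bar\Gamma\theta_m)-\delta_w^T\bar\Gamma\delta_m .$$
The three folds are independent and the two bracketed vectors are centered. By (6), this change has mean $O(N^{-2})$ and second moment $O(n^{-2})$. The cells are independent and have weights $O(1/k)$. The total change for each fold thus has mean square $O\{1/(kn^2)\}=O(k/N^2)=O(N^{-1-c})$.

Next, $E\psi_a(O;\Pi w,\Pi m)=\langle\Pi w,\Pi m\rangle$. By (5), $\psi_a(O;\Pi w,\Pi m)-\psi_a(O;w,m)$ is bounded by $Ch^{s_-}$. So the first term of (4) equals
$$\hat\mu_a^{ora}-\mu_a+\langle\Pi_{\ell_0}w,\Pi_{\ell_0}m\rangle \tag{7}$$
up to a root mean square error of $CN^{-1/2}(h_{\ell_0}^{s_-}+N^{-c})\le CN^{-1/2}\min(R,N)^{-c}$.

*The corrections.* Define $T_Q$ for all cells of level $\ell$, sampled or not. Independence of the folds, (5) and (6) give
$$|E'T_Q-t_Q|\le C/N,\qquad E'T_Q^2\le Cv,\qquad v=(h^{2\alpha}+1/n)(h^{2\beta}+1/n).$$
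Write
$$\hat D_\ell-D_\ell=\Big(\hat D_\ell-\sum_Q\frac{N_Q}NT_Q\Big)+\sum_Q\frac{N_Q}N(T_Q-t_Q)+\Big(\sum_Q\frac{N_Q}Nt_Q-D_\ell\Big).$$
The first part is the error of sampling $q$ cells and has mean square at most $Cv/q$. The second has mean square at most $C(v/k+N^{-2})$, by independence of the cells. The third is a centered average of $N$ independent variables of size $O(h^s)$.

Corrections occur only if $\ell_0<L$, and then $q_\ell\le R\le2^dk_{\ell_0}$. The root mean square error of $\hat D_\ell$ is therefore at most
$$Cr_\ell R^{-1/2}\big(h_\ell^s+N^{-1/2}h_\ell^{s_--d/2}+N^{-1}h_\ell^{-d}\big)+C/N .$$

Now sum the three main terms over $\ell$.

- Since $r_\ell\le\ell-\ell_0+1$, the first sums to $O(R^{-1/2-s/d})$.
- If $s_-<d/2$, then $r_\ell\le L-\ell$ and $(RN)^{-1/2}\le h_L^{s_++d/2}$ show that the second sums to $O(h_L^s)$. Otherwise it sums to at most $CL^2(RN)^{-1/2}\le CN^{-1/2}R^{-1/4}$.
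- Since $r_\ell\le L-\ell$ and $(R^{1/2}N)^{-1}\le h_L^{s+d}$, the third sums to $O(h_L^s)$.

The last term of (1) is also $O(h_L^s)$, and $h_L^s\le C\max\{\rho_N(R),N^{-\nu s}\}$ with $\nu s>1/2$. Combining these bounds with (1) and (7) proves Theorem 1.

The first two claims of Theorem 2 follow from Theorem 1 and the central limit theorem for the oracle. For the third, $h_{\ell_0}\to0$, and with probability tending to one every cell has at least $cN^{1-\nu d}$ subjects in each arm. Hoeffding's inequality and a union bound show that $\bar w_a\to w_a$ and $\bar m_a\to m_a$ uniformly, in probability. The law of large numbers then gives $\hat\Sigma\to\Sigma$. ∎

### S2 Reduction of the lower bounds to testing

Put $R=B/\log N$ for Theorem 3 and $R=B$ for Theorem 4. Let $1/h$ be an integer with
$$N^{-\nu}\le h\le N^{-\nu'},\qquad \nu'=\tfrac12\min\{\varepsilon/d,\ 1/(2s+d)\}. \tag{8}$$
Divide the cube into $k=h^{-d}$ cells $Q_1,\dots,Q_k$. For a small constant $\delta\in(0,1/2]$, put
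$$n=N/k,\quad \sigma=\delta h^\alpha,\quad \tau=\delta h^\beta,\quad \eta=\min(1,nh^{2\alpha})\min(1,nh^{2\beta}).$$

Fix a nonzero smooth function $\varphi_0$ with compact support in $(0,1)^d$, with $|\varphi_0|\le1$ and $\int\varphi_0=0$. Let $\varphi$ equal a rescaled copy of $\varphi_0$ on each cell. We use the following standard scaling fact. If a function vanishes near the cell boundaries, and its derivatives of orders $0$ to $\lceil s_+\rceil$ in the rescaled coordinates are $O(\sigma)$, then its $\alpha$-Hölder norm is $O(\delta)$. The same holds for $\tau$ and $\beta$.

For $0<\lambda\le1/2$, Sections S3 and S4 construct two priors on laws and allocations, indexed by $0$ and $\lambda$, with the following properties.

**(A)** With prior probability $1-o(1)$, we have $P\in\mathcal P$ and $\Delta=k^{-1}\sum_r\Delta_r$. The $\Delta_r$ are independent and bounded by $Ch^s$. Their mean is zero under prior $0$ and at least $c_1\lambda h^s$ under prior $\lambda$, for a constant $c_1>0$.

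**(B)** The laws of $\hat\Delta$ under the two priors are within total variation distance $C\lambda(\eta R)^{1/2}+o(1)$.

Suppose that, for a large constant $C_2\geq1$ and a small constant $c_2\le1/4$,
$$\lambda^2k\ge C_2,\qquad \lambda^2\eta R\le c_2. \tag{9}$$
By Chebyshev's inequality, with probability at least $0.9$ we have $P\in\mathcal P$ and $\Delta\le c_1\lambda h^s/4$ under prior $0$. With the same probability, $P\in\mathcal P$ and $\Delta\ge3c_1\lambda h^s/4$ under prior $\lambda$. The distance in (B) is below $0.2$.

If $\mathrm{pr}(|\hat\Delta-\Delta|\ge c_1\lambda h^s/4)<1/4$ for every constructed law covered by (A), the event $\hat\Delta>c_1\lambda h^s/2$ would have probability at most $0.35$ under one prior and at least $0.65$ under the other. This is impossible. So one of these laws satisfies
$$\mathrm{pr}(|\hat\Delta-\Delta|\ge c_1\lambda h^s/4)\ge1/4. \tag{10}$$

Choose $\lambda$ and $h$ according to which term of (2) is largest, rounding $h$ down to the reciprocal of an integer:

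| Term | $\lambda^2$ | $h$ | Bound used in (9) |
|---|---|---|---|
| first | $c_2/R$ | $(C_2R/c_2)^{-1/d}$ | $\eta\le1$ |
| second | $c_2$ | $(RN)^{-1/(2s_++d)}$ | $\eta\le Nh^{2s_++d}$ |
| third | $c_2$ | $(R^{1/2}N)^{-1/(s+d)}$ | $\eta\le N^2h^{2s+2d}$ |

In each case (9) holds and $\lambda h^s\asymp\rho_N(R)$. Condition (8) follows from $B\ge N^\varepsilon$, $\rho_N(R)\ge N^{-1/2}/\log N$ and $\nu s>1/2$. It remains to construct the priors.

### S3 Proofs of Theorem 3 and Corollary 1

The covariate density at site 1 will contain about $\log N$ signals of geometrically decreasing size. Which of them drives the pooled propensity score depends on the treatment rate at site 2. Site 1 does not know that rate, so its message must serve all the signals.

**Step 1: the priors.** Let $\omega=\max(\sigma,n^{-1/2})^{1/4}$ and $J=\lfloor\log_2(1/\omega)\rfloor$. By (8), $\omega\le N^{-c}$ and $J\ge c\log N$. For $j=1,\dots,J$ put
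$$t_j=2^j\omega^3,\qquad b_j=2^{-j}\sigma/\omega^4,\qquad \gamma_j=n\omega^2t_j^2 .$$
Then
$$t_j\le\omega^2,\quad b_j\le2^{-j},\quad \omega t_jb_j=\sigma,\quad \gamma_j\ge1,\quad \gamma_{j+1}=4\gamma_j,\quad b_j^2\gamma_j=n\sigma^2. \tag{11}$$

Fix an integer $D\ge2$ with $\omega^{2D}=o(\sigma)$. Choose a measurable $\chi:\mathbb R\to[-1,1]$ such that its Gaussian average $\Lambda(t)=E\chi(t+g)$, $g\sim N(0,1)$, satisfies
$$\Lambda(t)=\Lambda'(0)t+O(t^D),\qquad \Lambda'(0)>0 .$$
Such a $\chi$ exists. Indeed, $\Lambda$ is entire, and $\Lambda^{(i)}(0)$ is the Gaussian inner product of $\chi$ with the $i$th Hermite polynomial. These functionals are linearly independent on bounded functions, so we can prescribe the first $D$ of them and then rescale $\chi$.

Draw $G\sim N(0,I_k)$ and $u^1,\dots,u^J$ uniform on $[-1,1]^k$, all independently. Set
$$y=\sum_{i\le J}b_iu^i,\qquad \xi=G+y,\qquad \xi^j=G+\sum_{i<j}b_iu^i .$$
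Fix an index $j$, to be chosen in Step 4. Given these variables, draw independent signs $v_r$ with mean $\lambda u_r^j$ under prior $\lambda$, and mean zero under prior $0$.

Write $A^*=2A-1$ and $Y^*=2Y-1$. Each subject independently has one of three types. In the table $r$ is the cell containing $X$, and a fair sign is independent of everything else.

| Type | Probability | Site | Density of $X$ | $A^*$ given $X$ | $Y^*$ given $X$ |
|---|---|---|---|---|---|
| 0 | $1/2$ | 1 | $1+\omega\xi_r\varphi$ | fair | fair |
| 1 | $1/4$ | 2 | $1$ | mean $\Lambda\{t_j(2+\omega\xi^j_r\varphi)\}$ | fair |
| 2 | $1/4$ | 2 | $1$ | fair | mean $\tau v_r\varphi$ |

In the first row $\omega\xi_r$ is truncated to $[-1,1]$. This has no effect on the event $\max_r|G_r|\le\log N$, whose probability is $1-o(1)$. Given the parameters, the pooled observations are independent draws from the mixture $P$ of the three rows.

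**Step 2: property (A).** On the event just described, the pooled density is $f=1+\omega\xi_r\varphi/2=1+o(1)$. Put $\tilde u_r=\sum_{i\ge j}2^{j-i}u^i_r$, so that $|\tilde u_r|\le2$. By (11),
$$t_j(2+\omega\xi_r^j\varphi)=2t_jf-\sigma\tilde u_r\varphi .$$
Therefore $e^*=2e-1$ satisfies
$$e^*=\frac{\Lambda\{t_j(2+\omega\xi_r^j\varphi)\}}{4f}=\frac{\Lambda(2t_j)}4-\frac{\Lambda'(0)\,\sigma\tilde u_r\varphi}{4f}+o(\sigma).$$
The remainder vanishes near cell boundaries. It and its rescaled derivatives are $O(t_j^D)=o(\sigma)$.

Since $E(A^*Y^*\mid X)=0$,
$$m_a=\frac12+\frac{\tau v_r\varphi}{8f\{1+(2a-1)e^*\}} .$$
The scaling fact now shows that $P\in\mathcal P$ when $\delta$ is small. Moreover, $\Delta=k^{-1}\sum_r\Delta_r$ with
$$\Delta_r=-\frac{k\tau v_r}4\int_{Q_r}\frac{\varphi\,e^*}{1-e^{*2}}=\sigma\tau v_r\Big\{\frac{\Lambda'(0)\|\varphi_0\|_2^2}{16}\,\tilde u_r+o(1)\Big\}.$$
Here we used $\int_{Q_r}\varphi=0$, and the $o(1)$ is uniform.

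Define $\Delta_r=0$ when $|G_r|>\log N$. The expression in braces depends only on $G_r,u_r^1,\dots,u_r^J$. Thus the $\Delta_r$ are independent, with mean zero under prior $0$. Since $E(u_r^j\tilde u_r)=1/3$, their mean under prior $\lambda$ is $\lambda\sigma\tau\{\Lambda'(0)\|\varphi_0\|_2^2/48+o(1)\}$. This proves (A) for every $j$.

**Step 3: the information at site 2.** Let $\Omega$ collect the types, the covariates at site 2, the fair signs, the random numbers of the relay, and auxiliary uniform variables that generate the covariates at site 1 from $\xi$. It is independent of $(G,u^1,\dots,u^J,v)$, and its law does not depend on $j$ or $\lambda$.

With probability $1-o(1)$, no cell contains more than $n$ subjects of site 2. Fix such a value of $\Omega$. The message is then a function $M=M(\xi)$ with at most $2^B$ values, and *it is the same function for every $j$*.

The treatments of type 1 can be simulated from the Gaussian observation
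$$z^j=\xi^j+N(0,I_k/\gamma_j).$$
To see this, let $a_r$ list the values $\omega t_j\varphi(X_i)$ of the type 1 subjects in cell $r$. Then $\|a_r\|^2\le\gamma_j$. Given the parameters, the vector
$$2t_j\mathbf 1+z_r^ja_r+N(0,I-a_ra_r^T/\gamma_j)$$
has law $N(2t_j\mathbf 1+\xi_r^ja_r,I)$. Apply $\chi$ to each coordinate and draw signs with these means. They have the required law.

Let $W_r$ be the outcomes of the type 2 subjects in cell $r$. The estimate is a randomized function of $(M,z^j,W)$, by a rule that does not involve $\lambda$. The separate laws of $(M,z^j)$ and of $W$ are the same under both priors, and under prior $0$ the two are independent. So the Kullback–Leibler divergence between the joint laws equals the mutual information $I(M,z^j;W)$ under prior $\lambda$.

The $W_r$ are independent, and $W_{<r}$ is generated from $u^j_{<r}$ with independent noise. Hence
$$I(M,z^j;W)=\sum_rI(M,z^j,W_{<r};W_r)\le\sum_rI(M,z^j,u^j_{<r};W_r).$$

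Let $F_\pm$ be the mass function of $W_r$ given $v_r=\pm1$, and put $\hat u_r=E(u_r^j\mid M,z^j,u^j_{<r})$. The marginal law of $W_r$ is $(F_++F_-)/2$. Its conditional law differs from this by $\lambda\hat u_r(F_+-F_-)/2$. Their $\chi^2$ divergence is $\lambda^2\hat u_r^2$ times
$$\frac12\sum\frac{(F_+-F_-)^2}{F_++F_-}\le\min\Big\{1,\ \sum\big(F_+^{1/2}-F_-^{1/2}\big)^2\Big\}\le\min(1,2n\tau^2).$$
The last step uses subadditivity of the squared Hellinger distance over at most $n$ signs. Consequently
$$I(M,z^j;W)\le\lambda^2\min(1,2n\tau^2)\,S_j,\qquad S_j=\sum_rE\hat u_r^2. \tag{12}$$

**Step 4: one message must serve all indices.** We claim that
$$\sum_{j=1}^JS_j\le3B\min(1,n\sigma^2). \tag{13}$$

For the first bound, Pinsker's inequality and the chain rule give
$$S_j\le2I(u^j;M,z^j)\le2I(u^j;M\mid G,u^1,\dots,u^{j-1}).$$
The second inequality holds because $z^j$ is generated from $(G,u^1,\dots,u^{j-1})$, which is independent of $u^j$. The right sides sum to at most $2B\log2$.

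For the second bound, let $z_\gamma=G+N(0,I_k/\gamma)$. For fixed $y$, the message is $M(G+y)$. Define
$$V_y(\gamma)=E\big\{\|E(G\mid z_\gamma,M,y)-E(G\mid z_\gamma)\|^2\ \big|\ y\big\}.$$
We use the identity of Guo, Shamai and Verdú (2005): for any random vector $G$ with finite second moment,
$$I(G;z_{\gamma'})=\tfrac12\int_0^{\gamma'}E\|G-E(G\mid z_\gamma)\|^2\,d\gamma .$$
With $y$ fixed, apply it to the law of $G$ and to its conditional laws given $M$, and subtract. Since $I(G;z_{\gamma'})-I(G;z_{\gamma'}\mid M)=I(M;z_{\gamma'})\le B\log2$, we obtain
$$\int_0^\infty V_y(\gamma)\,d\gamma\le2B\log2\quad\text{for every }y. \tag{14}$$

Given $z_\gamma$, the vector $G$ is normal with covariance $I_k/(1+\gamma)$. Let $p_y(\cdot\mid z_\gamma)$ be the conditional mass function of $M(G+y)$. Differentiating the normal density gives
$$\nabla_y\log p_y(M\mid z_\gamma)=(1+\gamma)\{E(G\mid z_\gamma,M,y)-E(G\mid z_\gamma)\}. \tag{15}$$

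Now take $\gamma\ge\gamma_j$. We may generate $z^j$ by adding $\sum_{i<j}b_iu^i$ and independent noise to $z_\gamma$. Let $\mathcal F_r$ consist of $M$, $z_\gamma$ and all coordinates of $u^1,\dots,u^J$ except $u_r^j$. By Jensen's inequality, $E\hat u_r^2\le E\{E(u_r^j\mid\mathcal F_r)^2\}$.

For any smooth function $g$, integration by parts gives $\int_{-1}^1ug(u)\,du=\frac12\int_{-1}^1(1-u^2)g'(u)\,du$. Since $z_\gamma$ is independent of $u^1,\dots,u^J$, Bayes' formula therefore yields
$$E(u^j_r\mid\mathcal F_r)=\tfrac12b_j\,E\big[\{1-(u_r^j)^2\}\,\partial_{y_r}\log p_y(M\mid z_\gamma)\ \big|\ \mathcal F_r\big].$$
Squaring, summing over $r$ and using (15),
$$S_j\le\tfrac14b_j^2(1+\gamma)^2\,EV_y(\gamma)\qquad(\gamma\ge\gamma_j).$$
Average this over $\gamma\in[\gamma_j,4\gamma_j]$, where $1+\gamma\le5\gamma_j$. By (11),
$$S_j\le\frac{25}{12}\,n\sigma^2\int_{\gamma_j}^{4\gamma_j}EV_y(\gamma)\,d\gamma .$$
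These intervals do not overlap, and $EV_y$ does not depend on $j$. So (14) gives $\sum_jS_j\le3n\sigma^2B$, which proves (13).

By (12), (13) and Pinsker's inequality, the total variation distance given $\Omega$, averaged over $j$, is at most $C\lambda(\eta B/J)^{1/2}$. Average over $\Omega$ and choose the index $j$ with the smallest distance. Since $J\ge c\log N$, this proves (B). The first claim of Theorem 3 now follows from (10).

**Step 5: distance to the oracle.** For the constructed laws, $e$, $m_0$ and $m_1$ are uniformly within $O(N^{-c})$ of $1/2$. The oracle summand $\psi_1-\psi_0$ is then within $O(N^{-c})$ of $A^*Y^*$, which has mean zero. It follows that
$$\hat\Delta^{ora}-\Delta-N^{-1}\sum_iA_i^*Y_i^*$$
has mean zero and standard deviation $O(N^{-1/2-c})=o(\rho)$.

The statistic $\hat\Delta-N^{-1}\sum_iA_i^*Y_i^*$ can be computed by a relay with at most $2B$ bits, which changes only the constant in (B). Applying (10) to this statistic proves the second claim. ∎

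*Proof of Corollary 1.* Multiplying $R$ by a constant changes $\rho_N(R)$ by at most a constant factor. Theorems 1 and 2 thus give the upper bound in (a) and sufficiency in (b).

The lower bound in (a) follows from Theorem 3 when $\rho_N(B/\log N)\ge N^{-1/2}$. Otherwise it follows from the usual two-point bound $cN^{-1/2}$ for Bernoulli outcomes with constant regressions, which holds even with pooled data.

For necessity in (b), suppose that $B_N\le C'N^\kappa\log N$ along a subsequence, and pad the messages to this length. Then $\rho\ge c'N^{-1/2}$ for some $c'>0$, and the second claim of Theorem 3 rules out uniform equivalence. ∎

### S4 Proof of Theorem 4

**The priors.** Independently for each cell, declare it *tied* with probability $\lambda$ and *free* otherwise. In a tied cell, $u_r=v_r$ is one fair sign. In a free cell, $u_r$ and $v_r$ are independent fair signs.

Let $\mathrm{pr}(A=1)=1/2$. Treated subjects have uniform covariates and binary outcomes with mean $(1+\tau v_r\varphi)/2$. Controls have covariate density $1+\sigma u_r\varphi$ and fair binary outcomes. Then
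$$f=1+\sigma u_r\varphi/2,\qquad e=\frac1{2+\sigma u_r\varphi},\qquad \Delta=\frac{\sigma\tau\|\varphi_0\|_2^2}{4k}\sum_ru_rv_r,$$
so (A) holds.

**Property (B).** Condition on the treatments, the cell memberships and the random numbers of the protocol, all of which are independent of $(u,v)$. With probability $1-o(1)$, each cell has at most $n$ subjects per arm, and we assume this. Let $F\in\{0,1\}$ be any test based on $\hat\Delta$. Let $\Xi$ be the transcript with $F$ appended, so that $\Xi$ takes at most $2^{B+1}$ values.

Let $\hat u_r$ be the posterior mean of $u_r$ given the controls, and $\hat v_r$ that of $v_r$ given the treated subjects. Relative to prior $0$, the data have density $\prod_r(1+\lambda\hat u_r\hat v_r)$. Differentiating gives
$$\frac{d}{d\lambda}E_\lambda F=\sum_rE_\lambda(F\hat u_r\hat v_r\mid r\text{ free})=\frac1{1-\lambda}E_\lambda\Big(F\sum_{r\text{ free}}\hat u_r\hat v_r\Big). \tag{16}$$
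Condition also on the tied cells and their signs, and let $k'$ be the number of free cells. The data of the two sites are now independent.

We represent the posterior means by Gaussian variables. One observation multiplies each posterior probability of $u_r$ by a factor in $[1-4\sigma,1+4\sigma]$. For a free cell, $\hat u_r$ is therefore a sum of at most $n$ martingale differences bounded by $4\sigma$. It is also a single centered variable bounded by 1. Using the better description and padding with zeros, write $\hat u_r=\sum_{i\le t}d_i$, where the $d_i$ are martingale differences with $|d_i|\le b$ and $tb^2\le C\min(1,n\sigma^2)$.

Given the data, draw independent signs $\epsilon_i$ with means $d_i/b$, and independent standard normal variables $\zeta_i$. The martingale property makes the $\epsilon_i$ unconditionally independent and fair. Hence $g_r=t^{-1/2}\sum_i\epsilon_i|\zeta_i|$ is standard normal, and
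$$\hat u_r=(\pi tb^2/2)^{1/2}E(g_r\mid\text{data}).$$
Construct $g_r'$ in the same way from $\hat v_r$. The conditional expectation of $F\sum_{r\text{ free}}\hat u_r\hat v_r$ is then at most $C\eta^{1/2}|E(Fg^Tg')|$ in absolute value.

It remains to bound $E(Fg^Tg')$. The bound is a local form of the inequality of Hadar et al. (2019), and we prove it directly. The vectors $g,g'$ are independent $N(0,I_{k'})$. They stay independent given $\Xi$, because each transcript corresponds to a product set of inputs. Let $V,V'$ be their conditional covariance matrices. Since $x\ge1+\log x$ for each eigenvalue $x$ of $V^{1/2}V'V^{1/2}$,
$$\mathrm{var}(g^Tg'\mid\Xi)\ge\mathrm{tr}(VV')\ge k'+\log\det V+\log\det V' .$$
The normal law maximizes entropy for a given covariance, so
$$E\log\det V\ge-2I(g;\Xi)\ge-2(B+1)\log2,$$
and likewise for $V'$. As $E(g^Tg')^2=k'$, we get
$$\{E(Fg^Tg')\}^2\le E\{E(g^Tg'\mid\Xi)^2\}=k'-E\,\mathrm{var}(g^Tg'\mid\Xi)\le4(B+1)\log2 .$$
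Thus (16) is at most $C(\eta B)^{1/2}$ in absolute value for $\lambda\le1/2$. Integrating from $0$ to $\lambda$ proves (B) with $R=B$, and (10) completes the proof. ∎
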